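# Normals Pay for Slicing: Linear Shape Guarantees for Hierarchical Hybrid Sliced Wasserstein

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hierarchical Hybrid Sliced Wasserstein (H2SW) distance of Nguyen and Ho compares two shapes through one-dimensional projections of their points and normals. For general distributions, sliced distances control the Wasserstein distance only through a Hölder inequality, whose sharp exponent tends to zero with the dimension. We ask whether this loss persists when the distributions come from actual shapes. In dimensions two, three and four it does not. For every smooth target and every competitor of finite perimeter, both the volume of the symmetric difference and the earth mover's distance between the surfaces are at most a constant times H2SW. In dimension $d\ge5$ the bound holds with exponent $d/(2d-4)$, which is optimal and always exceeds $1/2$. Without normals, the sliced distance does not control the volume at all, and it controls the earth mover's distance with exponent at most $2/d$.

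## 1 Introduction

The Wasserstein distance gives a geometrically faithful comparison of distributions, but it is expensive to compute. The sliced Wasserstein (SW) distance [3] replaces it by an average of one-dimensional problems, each solved by sorting. This makes SW a practical loss for shape deformation. Le et al. [8] apply it to the joint distribution of surface points and normals, and report better reconstructions than with sampled points alone. Nguyen and Ho [10] introduce H2SW for such joint distributions, with 3D meshes as the leading application.

The price of slicing is now known precisely. On a ball in $\mathbb R^d$, the best exponent in $W_1\lesssim \mathrm{SW}_1^\alpha$ is $1/d$ [4]. In $W_1\lesssim \mathrm{SW}_2^\alpha$ it is $2/(d+2)$ [15]. For surfaces in $\mathbb R^3$, the latter gives exponent $2/5$ for points and $1/4$ for point–normal pairs. Linear comparisons are known near discrete targets [11, 12], which do not include surface measures.

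These results suggest that adding normals weakens the guarantee. However, the normals of a shape are derivatives of its surface. A fine ripple barely moves the points, but it tilts the normals much more. We therefore ask: *how accurately does H2SW determine a shape, when both joint distributions are required to come from shapes?*

**Contribution.** We establish three results.

1. For a smooth target in dimension $d\le4$, H2SW bounds the volume error and the unsliced earth mover's distance **linearly**. The competitor may have any topology and any area, and need not be smooth or close to the target.
2. For $d\ge5$, the bound holds with exponent $d/(2d-4)$. No larger exponent is possible, already for smooth perturbations of a ball.
3. The linear bound fails in $\mathbb R^3$ if normals are dropped, or if the competitor is an arbitrary joint distribution.

**Organization.** Section 2 fixes notation. Section 3 states the upper bounds and Section 4 their sharpness. Section 5 concludes. The appendices contain the proofs, an extension to SW, and related works.

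## 2 Preliminaries

**One-dimensional transport.** For distributions $\alpha,\beta$ on $\mathbb R$ with distribution functions $F_\alpha,F_\beta$,
$$W_2^2(\alpha,\beta)=\int_0^1|F_\alpha^{-1}-F_\beta^{-1}|^2,\qquad \int_{\mathbb R}|F_\alpha-F_\beta|=W_1(\alpha,\beta)\le W_2(\alpha,\beta).$$
We also use the one-dimensional case of Peyre's inequality [13]. If $\beta\ge\rho(t)\,dt$, then, with $0/0=0$,
$$W_2^2(\alpha,\beta)\le4\int (F_\alpha-F_\beta)^2/\rho\;dt.\tag{1}$$

**H2SW distance.** Let $d\ge2$ and $k=d-1$. A hybrid slice on $\mathbb R^d\times\mathbb S^k$ is
$$T(x,n)=\psi_1\langle x,\theta_1\rangle+\psi_2\,g(n,\theta_2),$$
where $\theta_1,\theta_2\in\mathbb S^k$ and $\psi\in\mathbb S^1$ are independent and uniform. The defining function is either linear, $g(n,\theta)=\langle n,\theta\rangle$, or circular, $g(n,\theta)=|n-r\theta|$ with $r>0$. Following [10],
$$\mathrm{H2SW}_2^2(\mu,\nu)=\mathbb E\,W_2^2(T\sharp\mu,T\sharp\nu).$$
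The distance $\mathrm{SW}_2$ is defined likewise, with a uniformly random unit linear form in place of $T$. For both defining functions,
$$\langle n,\theta\rangle=q(g(n,\theta)),\qquad\text{where } q(y)=y\ \text{ or }\ q(y)=\frac{1+r^2-y^2}{2r}.\tag{2}$$

**Shapes as joint distributions.** Fix a ball $B\subset\mathbb R^d$. A *shape* is a set $E\subset B$ of positive volume and finite perimeter [1], for example a solid bounded by a mesh. Let $n_E$ be the outer normal on its reduced boundary $\partial^*E$. Let $\sigma_E$ be surface measure divided by $\mathrm{Per}(E)$, and put $\mu_E=(\mathrm{id},n_E)\sharp\sigma_E$. We measure shape error by
$$\mathrm{Err}(E,P)=|E\triangle P|+W_1(\sigma_E,\sigma_P).$$

**The target.** Throughout, $P$ is an open shape with $C^\infty$ boundary $\Sigma$. Fix a smooth truncation $h$ of its signed distance. Thus $h$ equals the signed distance near $\Sigma$, is negative in $P$ and positive outside $\overline P$, and $N=\nabla h$ satisfies $|N|\le1$. Write
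$$\delta=\mathrm{H2SW}_2(\mu_E,\mu_P).$$
Implicit constants may depend on $P,B,g$, but never on $E$.

## 3 Shape Recovery from Hybrid Slices

### 3.1 What Hybrid Slices Measure

We begin with the information carried by smooth test functions.

**Proposition 1.** *There is $\delta_0>0$ such that every shape with $\delta\le\delta_0$ satisfies:*

*(i) $\int\big(h(x)^2+|n-N(x)|^2+1-\langle N(x),n\rangle\big)\,d\mu_E\lesssim\delta$.*

*(ii) $|\mathrm{Per}(E)-\mathrm{Per}(P)|\lesssim\delta$.*

*(iii) $|\int(1_E-1_P)f\,dx|\lesssim\delta\|f\|_{C^{d+3}}$ for all smooth $f$. In particular, $\int_{E\triangle P}|h|\lesssim\delta$.*

Appendix A.1 proves this by a calibration argument. Being quadratic in height and tilt, these estimates only give a volume error of order $\sqrt\delta$. A linear bound requires testing the signed tilt $n-N$ against rough functions.

Fix $x_0\in\Sigma$, and choose orthonormal coordinates with $x_0=0$ and $N(x_0)=e_d$. Let $u(x)\in\mathbb R^k$ be the first $k$ coordinates of the point of $\Sigma$ nearest to $x$. Then $(u,h)$ are smooth coordinates near $x_0$. With $\Delta_j$ the inhomogeneous Littlewood–Paley projections on $\mathbb R^k$, set
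$$\|v\|_*=\|v\|_{H^{(d-2)/2}}+\sup_{j\ge0}2^j\|\Delta_jv\|_\infty .$$

**Proposition 2.** *Each $x_0\in\Sigma$ has a neighborhood $O$ with the following property. For every $Y\in C_c^\infty(O;\mathbb R^d)$, every $v\in C_c^\infty(\mathbb R^k)$ and every shape with $\delta\le\delta_0$,*
$$\Big|\int v(u(x))\,\langle Y(x),n-N(x)\rangle\,d\mu_E\Big|\le C_Y\,\delta\,\|v\|_* .$$

The proof is in Appendix A.2. We cut off the part of the integrand with frequency $2^j$ at distance $2^{-j}$ from the lifted target. The cutoff is chosen so that only slices on which the target has locally bounded density matter. The cutoff errors, summed over all scales, are quadratic in height and tilt, so Proposition 1 controls them.

### 3.2 Bounding the Shape Error

Define $\alpha_d=1$ for $d\le4$, and $\alpha_d=d/(2d-4)$ for $d\ge5$.

**Theorem 1.** *For every smooth target $P$ and every linear or circular $g$, there is $C=C(P,B,g)$ such that all shapes $E\subset B$ satisfy*
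$$|E\triangle P|+W_1(\sigma_E,\sigma_P)\le C\,\mathrm{H2SW}_2(\mu_E,\mu_P)^{\alpha_d}.$$

Appendix A.3 derives the theorem from the two propositions.

**Why dimension four.** The following heuristic is not used in the proofs. Ripples of height $a$ and width $\varepsilon$ tilt the normals by $a/\varepsilon$. A level set of a slice crosses about $\varepsilon^{-(d-2)}$ ripples. Square-root cancellation leaves a signal of size $a\varepsilon^{(d-4)/2}$, which is at least $a$ exactly when $d\le4$.

**The training loss.** Let $\hat\mu_E,\hat\mu_P$ be random empirical distributions with means $\mu_E,\mu_P$. Let $\widehat{\mathrm{H2SW}}{}_2^2$ be the Monte Carlo estimate from $L\ge1$ slices drawn independently of them. Since $W_2^2$ is jointly convex, Jensen's inequality and Theorem 1 give, for $d\le4$,
$$\mathrm{Err}(E,P)^2\le C^2\;\mathbb E\,\widehat{\mathrm{H2SW}}{}_2^2(\hat\mu_E,\hat\mu_P).$$
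This holds for every sample size and every $L$.

**The joint distributions.** By Proposition 1(i), $\mu_E$ is within $O(\sqrt\delta)$ of $(\mathrm{id},N)\sharp\sigma_E$ in $W_1$. Since $N$ is Lipschitz and $\alpha_d>1/2$, we also obtain $W_1(\mu_E,\mu_P)\lesssim\sqrt\delta$ in every dimension.

## 4 Sharpness

Translating $P$ shows that no exponent above $1$ is possible. For the remaining examples, $P$ is the unit ball and $B$ is the concentric ball of radius $2$.

### 4.1 Dimensions Five and Higher

**Theorem 2.** *Let $d\ge5$, and let $g$ be linear, or circular with $r\ne1$. For every small $\varepsilon>0$ there is a smooth star-shaped $E$ with*
$$\min\{|E\triangle P|,\,W_1(\sigma_E,\sigma_P)\}\gtrsim\varepsilon^{d/2},\qquad \mathrm{H2SW}_2(\mu_E,\mu_P)\lesssim\varepsilon^{d-2}\sqrt{\log(1/\varepsilon)} .$$
*Hence $\alpha_d$ cannot be increased for either term in Theorem 1.*

The construction, in Appendix A.4, places area-preserving bumps at random on the sphere.

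### 4.2 Removing the Normals

**Proposition 3.** *For $d\ge2$ and every small $\varepsilon>0$ there is a shape $E$ with*
$$|E\triangle P|\gtrsim1,\qquad W_1(\sigma_E,\sigma_P)\gtrsim\varepsilon,\qquad \mathrm{SW}_2(\sigma_E,\sigma_P)\lesssim\varepsilon^{d/2}.$$
*For linear $g$, there is also a distribution $\mu$ on $B\times\mathbb S^k$ with $\mathrm{H2SW}_2(\mu,\mu_P)\lesssim\varepsilon^{d/2}$ whose position marginal is at $W_1$-distance $\gtrsim\varepsilon$ from $\sigma_P$.*

See Appendix A.5. In $\mathbb R^3$, a linear bound therefore needs both the normals and the constraint that they come from a surface.

## 5 Conclusion

We have determined the optimal exponent with which H2SW controls the error to a smooth shape. For 3D shapes the control is linear, because the information in the normals outweighs the loss from slicing. The constant depends on the target. Competitors may be meshes, but we do not treat targets with edges. That case and the case of $\mathrm{H2SW}_p$ with $p<2$ remain open.

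## Appendix A: Proofs

For $\theta\in\mathbb S^k$, let $\mu^\theta,\nu^\theta$ be the images of $\mu_E,\mu_P$ under $(x,n)\mapsto(x,g(n,\theta))\in\mathbb R^{d+1}$. Put $\delta_\theta=\mathrm{SW}_2(\mu^\theta,\nu^\theta)$. Integrals over spheres use the uniform probability measure. The direction $\omega=(\psi_1\theta_1,\psi_2)\in\mathbb S^d$ has density proportional to $|\psi_1|^{1-d}\ge1$, so
$$\int\delta_\theta^2\,d\theta\lesssim\delta^2.\tag{3}$$
The Fourier transform of $\mu^\theta-\nu^\theta$ at $\lambda\omega$ is bounded by $\lambda W_2(\omega\sharp\mu^\theta,\omega\sharp\nu^\theta)$. All these measures lie in a fixed ball. Cutting off a test function outside that ball and applying Fourier inversion gives
$$\Big|\int\Phi\,d(\mu^\theta-\nu^\theta)\Big|\lesssim\delta_\theta\|\Phi\|_{C^{d+3}}.\tag{4}$$
The norm need only be taken on a fixed bounded set.

### A.1 Proof of Proposition 1

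By (2), $n=d\int q(g(n,\theta))\,\theta\,d\theta$. Hence (3) and (4) imply
$$\Big|\int\big(f(x)+\langle V(x),n\rangle\big)\,d(\mu_E-\mu_P)\Big|\lesssim\delta\big(\|f\|_{C^{d+3}}+\|V\|_{C^{d+3}}\big).$$
The nonnegative functions $h^2$ and $1-\langle N,n\rangle$ vanish on the support of $\mu_P$. Also $|n-N|^2\le2(1-\langle N,n\rangle)$. This proves (i).

Next take $V=e_1\int_0^{x_1}f(t,x_2,\dots,x_d)\,dt$. The Gauss–Green formula gives
$$\Big|\frac{\int_Ef}{\mathrm{Per}(E)}-\frac{\int_Pf}{\mathrm{Per}(P)}\Big|\lesssim\delta\|f\|_{C^{d+3}}.\tag{5}$$
For $f=1$ and small $\delta$, this yields $|E|\gtrsim\mathrm{Per}(E)$. Together with $E\subset B$ and the isoperimetric inequality, it follows that $\mathrm{Per}(E)\asymp1$.

Fix a ball $B_0\Subset P$ and a nonzero nonnegative $f_0\in C_c^\infty(B_0)$. By (5), $|E\cap B_0|\gtrsim1$. By (i), the perimeter of $E$ inside $B_0$ is $O(\delta)$. For small $\delta$, the relative isoperimetric inequality then forces $|B_0\setminus E|\lesssim\delta$. Thus $\int_Ef_0=\int_Pf_0+O(\delta)$, and (5) gives (ii).

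Part (iii) follows from (ii) and (5). Its last assertion is the case $f=h$. ∎

### A.2 Proof of Proposition 2

**Lemma 1.** *Suppose $\beta$ has density at most $K$ on an open interval $J$, and let $I\Subset J$. Then, for every distribution $\alpha$,*
$$\int_I(F_\alpha-F_\beta)^2\le K'\,W_2^2(\alpha,\beta),\qquad K'=\max\{K,1/\mathrm{dist}(I,J^c)\}.$$

*Proof.* For $t\in I$ and all $t'\in\mathbb R$ we have $|F_\beta(t')-F_\beta(t)|\le K'|t'-t|$. Hence $|p-F_\beta(t)|\le K'|F_\beta^{-1}(p)-t|$ for $p\in(0,1)$. Let $\mathcal A$ be the region of the $(t,p)$-plane between the two distribution functions. The left side of the claim equals
$$\iint_{\mathcal A\cap\{t\in I\}}2|p-F_\beta(t)|\le K'\iint_{\mathcal A}2|F_\beta^{-1}(p)-t|=K'W_2^2(\alpha,\beta).\qquad∎$$

Put $\theta_0=-e_d$, $y_0=g(e_d,\theta_0)$ and $z_0=(0,y_0)$. Define
$$\kappa_\theta(x,y)=(u(x),w),\qquad w=(w_1,w_2)=\big(h(x),\;q(y)-\langle N(x),\theta\rangle\big).$$
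We have $q'(y_0)\ne0$, and $\langle N,\theta_0\rangle$ attains its minimum at $0$. Therefore $d\kappa_{\theta_0}(z_0)=\mathrm{diag}(I_d,q'(y_0))$. For $\theta$ near $\theta_0$, the maps $\kappa_\theta$ are thus diffeomorphisms near $z_0$, with uniform bounds. By (2) and Proposition 1(i),
$$w=0\quad\nu^\theta\text{-a.e.},\qquad\int|w|^2\,d\mu^\theta\lesssim\delta.\tag{6}$$

**Step 1: slices of bounded density.** Fix $\xi\in\mathbb R^k\setminus\{0\}$. We find $b\ne0$ with the following property, where $\omega_0$ is the unit vector along $(\xi,0,b)$. There are neighborhoods $\Gamma\ni\omega_0$ and $\Theta\ni\theta_0$, and an open interval $J\ni\langle\omega_0,z_0\rangle$, such that $\omega\sharp\nu^\theta$ has uniformly bounded density on $J$ for $(\omega,\theta)\in\Gamma\times\Theta$.

This measure is the image of $\sigma_P$ under $\ell_{\omega,\theta}(x)=\langle\omega,(x,g(N(x),\theta))\rangle$. Let $\gamma(x)=g(N(x),\theta_0)-y_0$. The level set of $\ell_{\omega_0,\theta_0}$ through $0$ is the compact set
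$$\Lambda=\{x\in\Sigma:\langle(\xi,0),x\rangle+b\gamma(x)=0\}.$$

Let $\Sigma_0=\{x\in\Sigma:N(x)=\pm e_d\}$. On $\Sigma_0$, the vector $(\xi,0)$ is tangent to $\Sigma$. The functions $g(N(\cdot),\theta)$ are uniformly Lipschitz. So if $|b|$ is small, each point of $\Sigma_0$ has a chart in which $\ell_{\omega,\theta}$ increases along the first coordinate at a rate bounded below, uniformly for $(\omega,\theta)$ near $(\omega_0,\theta_0)$.

On $\Sigma\setminus\Sigma_0$, the function $\gamma$ is smooth and nonzero, also when $r=1$. By Sard's theorem, we may choose a small $b\neq0$ that is a regular value of $-\langle(\xi,0),x\rangle/\gamma(x)$. Then $d\ell_{\omega_0,\theta_0}\ne0$ on $\Lambda\setminus\Sigma_0$, so these points have such charts too.

Finitely many of the charts cover $\Lambda$. By compactness they cover $\ell_{\omega,\theta}^{-1}(J)$ once $\Gamma,\Theta,J$ are small. Fubini's theorem in each chart gives the density bound.

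**Step 2: test functions with spectrum in a cone.** Put $\eta=(0,b/q'(y_0))$, so that $d\kappa_{\theta_0}(z_0)^\top(\xi,\eta)=(\xi,0,b)$. Choose a ball $O'\ni z_0$ and shrink $\Gamma$ so that
$$\langle\omega,O'\rangle\subset I_0\Subset I\Subset J\qquad(\omega\in\Gamma)$$
for some open intervals $I_0,I$. Then shrink $O'$ and $\Theta$, and choose an open cone $\mathcal C\ni(\xi,\eta)$, so that the directions of $d\kappa_\theta(z)^\top\zeta$ stay in a compact subset of $\Gamma$ for $(z,\theta,\zeta)\in O'\times\Theta\times\mathcal C$.

We claim that for $a\in C_c^\infty(O')$, $\theta\in\Theta$, and Schwartz $\Psi$ with $\widehat\Psi$ supported in $\mathcal C$,
$$\Big|\int a\,(\Psi\circ\kappa_\theta)\,d(\mu^\theta-\nu^\theta)\Big|\le C_a\,\delta_\theta\,\|\Psi\|_{H^{(d+2)/2}}.\tag{7}$$
Here $C_a$ depends on $a$ only through finitely many derivatives.

Write $\Phi=a\,(\Psi\circ\kappa_\theta)$ as a superposition of ridge functions:
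$$\Phi(z)=\int_{\mathbb S^d}f_\omega(\langle\omega,z\rangle)\,d\omega,\qquad f_\omega(t)=c_d\int_0^\infty\widehat\Phi(\lambda\omega)e^{i\lambda t}\lambda^d\,d\lambda.$$
For $\omega\notin\Gamma$ and $\zeta\in\mathcal C$, the phase $\langle\zeta,\kappa_\theta(z)\rangle-\lambda\langle\omega,z\rangle$ has gradient of size $\gtrsim|\zeta|+\lambda$. Expanding $\Psi$ by Fourier inversion and integrating by parts in $z$ gives
$$|\widehat\Phi(\lambda\omega)|\le C_M\|\Psi\|_2(1+\lambda)^{-M}\quad\text{for every }M.$$
These directions therefore contribute a function with $C^{d+3}$ norm $\lesssim\|\Psi\|_2$, to which (4) applies.

For $\omega\in\Gamma$, the Radon transform of $\Phi$ in direction $\omega$ is supported in $I_0$. The function $f_\omega'$ is its convolution with a multiple of the inverse Fourier transform of $\lambda_+^{d+1}$. Away from $0$, this kernel is a constant times $t^{-d-2}$. Hence $|f_\omega'|\lesssim\|\Phi\|_1\lesssim\|\Psi\|_2$ outside $I$.

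Take $\alpha=\omega\sharp\mu^\theta$ and $\beta=\omega\sharp\nu^\theta$. Using Lemma 1 on $I$ and $W_1\le W_2$ outside $I$, we get
$$\Big|\int f_\omega\,d(\alpha-\beta)\Big|\le\int|f_\omega'|\,|F_\alpha-F_\beta|\lesssim\big(\|f_\omega'\|_2+\|\Psi\|_2\big)W_2(\alpha,\beta).$$
Plancherel's theorem and the local invariance of Sobolev spaces under diffeomorphisms give
$$\int\|f_\omega'\|_2^2\,d\omega\lesssim\int|\zeta|^{d+2}|\widehat\Phi(\zeta)|^2\,d\zeta\lesssim\|\Psi\|_{H^{(d+2)/2}}^2.$$
Cauchy–Schwarz over $\omega\in\Gamma$ proves (7).

**Step 3: lifting $v$.** Apply Steps 1 and 2 to each $\xi$ with $1/2\le|\xi|\le2$. By compactness, finitely many balls $D_l\Subset\mathbb R^k\setminus\{0\}$ cover this annulus, with discs $D_l'\subset\mathbb R^2$ such that each $D_l\times D_l'$ lies in a cone from Step 2. Take $O'$ and $\Theta$ small enough to serve for all $l$.

Choose complex Schwartz functions $\chi_l$ on $\mathbb R^2$ with
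$$\widehat\chi_l\in C_c^\infty(D_l'),\qquad\chi_l(0)=1,\qquad\nabla\chi_l(0)=0.$$
The last condition is arranged by multiplying by $1-\sum_iw_i\partial_i\chi_l(0)$, which does not enlarge the spectrum.

A partition of unity on the annulus splits $\Delta_jv=\sum_lv_{jl}$ for $j\ge1$. Here $v_{jl}$ has spectrum in $2^jD_l$, and $\|v_{jl}\|_p\lesssim\|\Delta_jv\|_p$ for $p=2,\infty$. Define
$$\Psi_l(u,w)=\sum_{j\ge1}v_{jl}(u)\,w_2\,\chi_l(2^jw).$$
The $j$th term has spectrum in $2^j(D_l\times D_l')$ and $L^2$ norm $\lesssim2^{-2j}\|\Delta_jv\|_2$. These spectra have bounded overlap, so
$$\|\Psi_l\|_{H^{(d+2)/2}}^2\lesssim\sum_j2^{j(d-2)}\|\Delta_jv\|_2^2\lesssim\|v\|_*^2.$$
Since $|\chi_l(w)-1|\lesssim\min\{1,|w|^2\}$, we also have
$$\Big|(v-\Delta_0v)w_2-\sum_l\Psi_l\Big|\lesssim\|v\|_*\sum_{j\ge1}2^{-j}|w|\min\{1,4^j|w|^2\}\lesssim\|v\|_*|w|^2.$$
Apply (7) to each $\Psi_l$, (4) to $a\,(\Delta_0v)\,w_2$, and (6) to the remainder. All the integrals against $\nu^\theta$ vanish, and therefore
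$$\Big|\int a\,v(u)\,w_2\,d\mu^\theta\Big|\le C_a(\delta_\theta+\delta)\|v\|_*.\tag{8}$$

**Step 4: averaging over $\theta$.** Take $a(x,y)=a_0(x)a_1(y)$, where $a_0\in C_c^\infty(O)$ and $a_1=1$ near $y_0$. If $O$ and $\Theta$ are small, then $x\in O$ and $a_1(g(n,\theta))\ne1$ imply $|n-N(x)|\gtrsim1$. By Proposition 1(i), deleting $a_1$ from (8) costs $O(\delta\|v\|_\infty)$, and $\|v\|_\infty\lesssim\|v\|_*$. Thus
$$\Big|\int a_0(x)\,v(u(x))\,\langle n-N(x),\theta\rangle\,d\mu_E\Big|\le C_{a_0}(\delta_\theta+\delta)\|v\|_*.$$
The matrix $M=\int_\Theta\theta\theta^\top d\theta$ is invertible. Choose $a_0=\langle M^{-1}Y,\theta\rangle$, integrate over $\Theta$, and use (3). ∎

### A.3 Proof of Theorem 1

Since $\mathrm{Err}$ is bounded, we may assume that $\delta$ is small.

**The net height.** Fix $x_0\in\Sigma$ and use the coordinates $(u,h)$, in which $dx=\mathcal J\,du\,dh$. Let $Q_i=\{|u|<it\}$, with $t$ so small that $Q_3\times(-t,t)\Subset O$. Choose a nonnegative $\chi\in C_c^\infty(-t,t)$ equal to $1$ on $[-t/2,t/2]$, and set
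$$H(u)=\int(1_E-1_P)(u,h)\,\chi(h)\,dh.$$
For $v\in C_c^\infty(Q_3)$, consider the field $X=\mathcal J^{-1}v(u)\chi(h)\,\partial x/\partial u_i$. It is orthogonal to $N$, and its divergence is $\mathcal J^{-1}\chi\,\partial_iv$. By Gauss–Green,
$$\int H\,\partial_iv\,du=\mathrm{Per}(E)\int\langle X,n-N\rangle\,d\mu_E.$$
Propositions 2 and 1 give, respectively,
$$\Big|\int H\,\partial_iv\Big|\lesssim\delta\|v\|_*,\qquad|\nabla H|(Q_3)\lesssim\sqrt\delta,\tag{9}$$
where $|\nabla H|$ is the total variation measure.

Let $\varphi=\mathrm{sign}(H)1_{Q_1}$. Let $\varphi_s=\varphi*\varrho_s$, where $\varrho$ is a radial mollifier supported in the unit ball. Put $K(u)=u\varrho(u)$ and $K_s=s^{-k}K(\cdot/s)$, so that $\partial_s\varrho_s=-\mathrm{div}\,K_s$. For $0<\varepsilon<t$,
$$\varphi_\varepsilon-\varphi_t=\mathrm{div}\,V,\qquad V=\int_\varepsilon^t\varphi*K_s\,ds\in C_c^\infty(Q_3;\mathbb R^k).$$
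The bound $\|\Delta_jK_s\|_1\lesssim\min\{1,(2^js)^{-2}\}$ gives $\|\Delta_jV\|_\infty\lesssim2^{-j}$. The rapid decay of $\widehat K$ gives
$$|\widehat V(\xi)|\lesssim|\widehat\varphi(\xi)|\,(1+|\xi|)^{-1}(1+\varepsilon|\xi|)^{-d}.$$
Hence $\|V\|_*\lesssim\varepsilon^{-(d-4)_+/2}$. Now
$$\int_{Q_1}|H|=\int H(\varphi-\varphi_\varepsilon)+\int H\,\mathrm{div}\,V+\int H\varphi_t\lesssim\varepsilon\sqrt\delta+\delta\,\varepsilon^{-(d-4)_+/2}+\delta.$$
The first two terms are bounded using (9). The third is bounded by Proposition 1(iii) with $f=\varphi_t\chi/\mathcal J$. Let $\varepsilon\to0$ if $d\le4$, and take $\varepsilon=\delta^{1/(d-2)}$ if $d\ge5$ (any $\varepsilon$ serves if $\delta=0$). We obtain $\int_{Q_1}|H|\lesssim\delta^{\alpha_d}$.

**The volume.** Let $G$ be the set of $u\in Q_1$ for which $h\mapsto1_E(u,h)$ is not essentially nonincreasing on $(-t,t)$. Almost every such fibre has an upward jump. By one-dimensional slicing of BV functions [1, Section 3.11] and Proposition 1,
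$$|G|\le(\partial_h1_E)^+\big(Q_1\times(-t,t)\big)\lesssim\int_{\partial^*E}\langle N,n_E\rangle_-\,d\mathcal H^k\lesssim\delta.$$
On every other fibre, $1_E-1_P$ has constant sign, because $1_P=1_{\{h<0\}}$. So the volume of $E\triangle P$ in $Q_1\times(-t/2,t/2)$ is $\lesssim\int_{Q_1}|H|+\delta$.

Finitely many such sets cover a neighborhood of $\Sigma$. On the rest of $B$ we have $|h|\gtrsim1$, and Proposition 1(iii) applies. Thus $|E\triangle P|\lesssim\delta^{\alpha_d}$.

**The earth mover's distance.** Let $f$ be smooth, 1-Lipschitz, and zero at the center of $B$. By Proposition 1 and Gauss–Green,
$$\int_{\partial^*E}f=\int_{\partial^*E}f\,\langle N,n_E\rangle+O(\delta)=\int_E\mathrm{div}(fN)+O(\delta).$$
Also $\int_\Sigma f=\int_P\mathrm{div}(fN)$, and $|\mathrm{div}(fN)|\lesssim1$ on $B$. Proposition 1(ii) and Kantorovich duality give $W_1(\sigma_E,\sigma_P)\lesssim|E\triangle P|+\delta$. ∎

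### A.4 Proof of Theorem 2

Here $k\ge4$. Write $\sigma=\sigma_P$, $s=\varepsilon^{(k-1)/2}$ and $a=s\varepsilon=\varepsilon^{d/2}$. Note that $s^2=o(a)$.

**Step 1: a random shape.** Take a Poisson process of intensity $\varepsilon^{-k}$ on $\mathbb S^k$, and delete each point that has another within geodesic distance $4\varepsilon$ [9]. The number of remaining centers is always $O(\varepsilon^{-k})$, and its mean is $\asymp\varepsilon^{-k}$.

Fix nonzero nonnegative $f_1,f_2\in C_c^\infty(0,1)$ with disjoint supports. On the cap of radius $\varepsilon$ around each center $c$, put
$$p(x)=a\,(f_1-\lambda f_2)\big(\mathrm{dist}(x,c)/\varepsilon\big),$$
and put $p=0$ elsewhere. Let $E$ be bounded by the radial graph of $1+p$.

For bounded $\lambda$, the area element is $1+kp+O(s^2)$. Since $s^2=o(a)$, the intermediate value theorem gives $\lambda\asymp1$ for which each cap keeps its area exactly. With this choice, $\int p\,d\sigma=O(s^2)$.

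Each bump contributes $\gtrsim a\varepsilon^k$ both to $|E\triangle P|$ and to $\int\big||x|-1\big|\,d\sigma_E\le W_1(\sigma_E,\sigma)$. Both lower bounds therefore hold with probability bounded away from zero. By Markov's inequality, it suffices to prove
$$\mathbb E\,\delta^2\lesssim s^4\log(1/s).\tag{10}$$

**Step 2: an area-preserving parametrization.** For $x$ in the cap around $c$, choose $\tilde x$ on the same geodesic ray from $c$ so that the graph over the cap of radius $\mathrm{dist}(\tilde x,c)$ has the area of the round cap of radius $\mathrm{dist}(x,c)$. Elsewhere let $\tilde x=x$. Then $|\tilde x-x|\lesssim a\varepsilon$, and $X(x)=(1+p(\tilde x))\tilde x$ pushes $\sigma$ to $\sigma_E$. Define
$$Z(x)=\big(X(x)-x,\;n_E(X(x))-x\big).$$
Given the centers, $\mu_E$ is the law of $(x,x)+Z(x)$ for $x\sim\sigma$. The field $Z$ is rotation equivariant in law, and its values at points more than $10\varepsilon$ apart are independent. Moreover,
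$$|Z(x)|\lesssim s,\qquad|\mathbb EZ(x)|\lesssim s^2.\tag{11}$$
For the second bound, symmetry makes both components of $\mathbb EZ(x)$ parallel to $x$. We have $\langle n_E-x,x\rangle=O(s^2)$ and $\langle X-x,x\rangle=p(x)+O(s^2)$. Finally, $\mathbb Ep(x)=\mathbb E\int p\,d\sigma=O(s^2)$.

**Step 3: localizing one slice.** Fix $T$. Since $r\ne1$ in the circular case, $T$ is smooth near $\mathbb S^k\times\mathbb S^k$, with bounds independent of the slice. Set
$$\ell(x)=T(x,x),\qquad\tilde\ell(x)=T((x,x)+Z(x)),\qquad\tau(x)=\max\{|\nabla\ell(x)|,A\sqrt s\},$$
where $A$ is a large constant. Then $|\tilde\ell-\ell|\le C_0s$, and $\tau$ is uniformly bounded and uniformly Lipschitz.

For a small constant $c_0$, take a Whitney covering by caps $B_i$ with centers $x_i$ and radii $c_0\tau_i$, where $\tau_i=\tau(x_i)$. The caps $4B_i$ have bounded overlap, and $\tau\asymp\tau_i$ on them. Take a subordinate partition of unity with $|\nabla^j\phi_i|\lesssim\tau_i^{-j}$.

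Call $i$ *regular* if $\tau_i>A\sqrt s$. In that case, suitable geodesic coordinates on $4B_i$ give $|\nabla\ell-\tau_ie_1|\le\tau_i/10$. Thus $\ell\sharp(\sigma|_{4B_i})$ has density $\gtrsim\tau_i^{k-2}$ on the interval $I_i=\{t:|t-\ell(x_i)|\le2c_0\tau_i^2\}$. For $A$ large, $I_i$ contains the support of
$$G_i(t)=\int\phi_i\,\big(1_{\{\tilde\ell\le t\}}-1_{\{\ell\le t\}}\big)\,d\sigma.$$

Transport each nonregular piece $\phi_i\sigma$ directly from $\tilde\ell$ to $\ell$. The remaining difference of distribution functions is $\sum_{\rm reg}G_i$. Apply (1) with $\rho=c\sum_{\rm reg}\tau_i^{k-2}1_{I_i}$, followed by Cauchy–Schwarz:
$$W_2^2(T\sharp\mu_E,T\sharp\mu_P)\lesssim s^2\sigma\{\tau\le C\sqrt s\}+\sum_{\rm reg}\tau_i^{2-k}\|G_i\|_2^2.\tag{12}$$

**Step 4: variance and mean.** The integrand of $G_i(t)$ vanishes outside $B_i\cap\{|\ell-t|\le C_0s\}$. This set has measure $\lesssim\tau_i^{k-1}s/\tau_i$. Its intersection with any cap of radius $10\varepsilon$ has measure $\lesssim\varepsilon^{k-1}s/\tau_i$. By the finite range of dependence,
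$$\mathrm{Var}\,G_i(t)\lesssim s^2\varepsilon^{k-1}\tau_i^{k-3}=s^4\tau_i^{k-3}.$$

For the mean, let $R_x$ be the rotation along the geodesic from $x_i$ to $x$, acting diagonally on $\mathbb R^{2d}$. For $|z|\lesssim s$, set
$$m(z)=\int\phi_i(x)\,1\{T((x,x)+R_xz)\le t\}\,d\sigma(x).$$
Equivariance gives $\mathbb EG_i(t)=\mathbb E\,m(Z(x_i))-m(0)$.

Rescale the geodesic coordinates by $\tau_i$, and rescale $z$ and $T-\ell(x_i)$ by $\tau_i^2$. The rescaled function inside the indicator has uniformly bounded derivatives. For $A$ large, its derivative in the first spatial coordinate is at least $1/2$. Using this function as the first integration variable makes the domain of integration independent of $z$. Differentiating under the integral gives $|\nabla^jm|\lesssim\tau_i^{k-2j}$ for $j=1,2$. Taylor's formula and (11) now yield
$$|\mathbb EG_i(t)|\lesssim s^2\tau_i^{k-4}.$$
Since $|I_i|\asymp\tau_i^2$ and $\sigma(B_i)\asymp\tau_i^k$, the expectation of (12) is at most a constant times
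$$\int\Big(s^2\,1_{\{\tau\le C\sqrt s\}}+s^4\tau^{1-k}+s^4\tau^{-4}\Big)\,d\sigma.\tag{13}$$

**Step 5: averaging over slices.** For fixed $x$ and a random slice, we claim that
$$\mathbb P(|\nabla\ell(x)|\le t)\lesssim t^k.\tag{14}$$
Write $\nabla\ell(x)=\psi_1v_1+\psi_2v_2$. Here $v_i$ is the tangential part of $\theta_i$, times a scalar of size $\asymp1$ that depends only on $\langle x,\theta_i\rangle$. The $v_i$ are independent and rotation invariant in $\mathbb R^k$. Their lengths $b_i$ satisfy $\mathbb Eb_i^{-j}<\infty$ for $0<j<k$.

Given $b_1,b_2$, the event in (14) requires $\big||\psi_1|b_1-|\psi_2|b_2\big|\le t$, which has probability $\lesssim t/\max_ib_i$. Given also $\psi$, one of the vectors $\psi_iv_i$ is uniform on a sphere of radius at least $\min_ib_i/\sqrt2$. The conditional probability of the event is then $\lesssim(t/\min_ib_i)^{k-1}$. Since $\mathbb E[b_1^{-1}b_2^{1-k}+b_2^{-1}b_1^{1-k}]<\infty$, this proves (14).

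By (14), $\tau\ge A\sqrt s$ and $k\ge4$, the average of (13) over slices is $\lesssim s^{2+k/2}+s^4+s^4\log(1/s)$. This proves (10). ∎

### A.5 Proof of Proposition 3

Partition $\mathbb S^k$ into $O(\varepsilon^{-k})$ cells $Q$ of diameter at most $\varepsilon$. Choose an independent uniform point in each cell and give it mass $\sigma_P(Q)$. Call the resulting distribution $\hat\sigma$. For small $c$, the caps of radius $c\varepsilon$ around its atoms cover at most half the sphere. Hence $W_1(\hat\sigma,\sigma_P)\gtrsim\varepsilon$.

Fix a direction and a level $t=\cos\phi$. The projected distribution function of $\hat\sigma$ at $t$ is unbiased. Let $D$ be the smaller of the two caps cut off at this level. Only cells meeting both $D$ and its complement contribute to the variance, each by at most $\sigma_P(Q)\,\sigma_P(Q\cap D)$. The variance is therefore $\lesssim\varepsilon^{k+1}\sin^{k-1}\phi$.

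The projected density of $\sigma_P$ is a constant times $\sin^{k-2}\phi$. By (1), $\mathbb E\,\mathrm{SW}_2^2(\hat\sigma,\sigma_P)\lesssim\varepsilon^d$. Fix a realization that satisfies this bound.

For the first assertion, let $E$ be a union of sufficiently small disjoint balls centered at the atoms, with surface areas proportional to the masses. For the second, take $\mu=(\mathrm{id},\mathrm{id})\sharp\hat\sigma$, and note that $x\mapsto T(x,x)$ is a linear form of norm at most $\sqrt2$. ∎

## Appendix B: Additional Materials

**SW on point–normal pairs.** Theorems 1 and 2 also hold with $\delta=\mathrm{SW}_2(\mu_E,\mu_P)$ computed in $\mathbb R^{2d}$. This distance corresponds to linear $g$, with $\psi$ having density proportional to $|\psi_1\psi_2|^{d-1}$. That density is bounded, so Theorem 2 transfers directly.

For Theorem 1, redefine
$$\delta_\theta^2=\delta^2+\int|\omega_{d+1}|^{d-1}\,W_2^2(\omega\sharp\mu^\theta,\omega\sharp\nu^\theta)\,d\omega.$$
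Then (3) holds, and (4) follows by Fourier inversion in $\mathbb R^{2d}$. The definition of $\delta_\theta$ enters at only one other place, the integral over $\Gamma$ in the proof of (7). Since $b\ne0$, we may take $|\omega_{d+1}|$ bounded below on $\Gamma$. The improved exponent thus comes from the normals, and does not depend on which of these two slicing distributions is used.

## Appendix C: Related Works

**Comparison inequalities.** The closest results are the sharp inequalities of Carlier, Figalli, Mérigot and Wang [4] and of Zighem [15], which concern arbitrary distributions. Ridge decompositions of test functions are standard in that literature. Park and Slepčev [12] compare $\mathrm{SW}_2$ with the $\dot H^{-(d+1)/2}$ norm near absolutely continuous measures. Estimate (7) is a one-sided, microlocal counterpart for a singular target.

**Shapes as measures.** Up to normalization, $\mu_E$ is the oriented varifold used in shape matching [7]. Le et al. [8] and Nguyen and Ho [10] study sampling error and metric properties of sliced losses. They do not bound the shape error by the loss.

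**Tools.** The quantities $1-\langle N,n\rangle$ and $\int_{E\triangle P}|h|$ come from the relative-energy method for geometric evolutions [5, 6]. The lifting in Step 3 of Appendix A.2 adapts the usual Littlewood–Paley right inverse of a trace operator [14]. Proposition 3 uses the jittered sampling argument of discrepancy theory [2].
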